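# A phase-space proof of the minimax rates for Wasserstein deconvolution with small or singular Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Schubr's minimax rates for estimating a density $e^{-V}$ on $\mathbb R^d$ in quadratic Wasserstein distance from $n$ observations with known Gaussian noise. The potential $V$ has two-sided Hessian bounds and fixed real smoothness $\alpha\ge2$. The noise covariance is bounded, may be singular or zero, and has largest eigenvalue $s$. The rate is $r_n+(s/\log(2+ns^{\alpha+d/2}))^{(\alpha+1)/2}$, where $r_n$ is $\sqrt{\log\log n/n}$ for $d=1$, $(\log n)/\sqrt n$ for $d=2$, and $n^{-(\alpha+1)/(2\alpha+d)}$ for $d\ge3$. A single estimator, fitted to local characteristic functions, attains this rate in every dimension and at every noise level. The three forms of $r_n$ come from one elementary integral. The lower bounds use a trigonometric family and an iterated finite difference.

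**Keywords.** Wasserstein deconvolution, minimax rates, strongly log-concave densities, windowed Fourier transform.

**MSC 2020.** Primary 62G07; Secondary 62C20, 49Q22.

## 1 Introduction

Schubr [1, Theorems 2.1, 3.1, 4.1 and 5.1] found the minimax $W_2$ risk for smooth strongly log-concave densities under bounded Gaussian noise that may vanish or be singular. His proof, the only one we know, has different small-noise estimators on the line, in the plane and in higher dimensions. It needs a further estimator for larger noise and a randomization step for anisotropic noise. This article proves the four theorems at once, as Theorem 2.1 below, using no result of [1]. The applications and deterministic moduli in [1] are separate results and are not treated here.

The proof rests on one choice of coefficients. Near a point $x$, a centered density in the class is essentially constant at the length scale $(1+|x|^2)^{-1/2}$. We take its Fourier transform through a window of that width, whose own transform is $\exp(-\sum_j\eta_j^4)$. Quartic decay in frequency lets us remove any Gaussian noise exactly. Exponential decay in space keeps the variance proportional to the local density. Without noise, the stochastic error is bounded by
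$$
\frac1n\iint_\Omega\frac{dx\,d\xi}{1+|x|^2+|\xi|^2},
$$
where $\Omega$ is the region of phase space on which coefficients are estimated. The dimension affects the rate through this integral.

The noiseless case is the result with which [1] answers, for $W_2$ and these classes, a question in [2, §2.9].

**Corollary 1.1 (No noise).** *For the class $\mathcal F$ of Section 2.1 and all large $n$, the minimax $W_2$ risk from $n$ direct observations is of order $r_n$.*

*Proof.* Take $\Sigma=0$ in Theorem 2.1. □

Section 2 states the theorem, Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 identifies the ideas taken from earlier work.

## 2 The minimax rate in every dimension

We state the four rates as one formula and express it through a single frequency $T$.

### 2.1 The experiment and the rate

Fix $d\ge1$, $0<m<M<\infty$, $\Lambda<\infty$ and $\alpha=k+\theta\ge2$, with $k$ an integer and $0\le\theta<1$. The class $\mathcal F$ consists of the probability densities $f=e^{-V}$ on $\mathbb R^d$ such that:

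- $V\in C^k$ and $mI\preceq D^2V\preceq MI$;
- $\|D^jV\|_\infty\le M_j$ for $3\le j\le k$;
- if $\theta>0$, the global $\theta$-Hölder seminorm of $D^kV$ is at most $M_\alpha$.

The constants $M_j,M_\alpha$ are fixed and positive. The data are $Y_i=X_i+Z_i$, $1\le i\le n$, where $X_i\sim f$ and $Z_i\sim\mathcal N(0,\Sigma)$ are all independent. The matrix $\Sigma\succeq0$ is known, and $s=\|\Sigma\|_{\rm op}\le\Lambda$. For $q\in\{1,2\}$ put
$$
\mathcal R_{n,q}(\Sigma)=\inf_{\widehat\mu}\sup_{f\in\mathcal F}\big(\mathbb E\,W_2(\widehat\mu,f)^q\big)^{1/q},
$$
where $\widehat\mu$ ranges over measurable estimators whose values are probability laws with finite second moment. Let $r_n$ be as in the abstract and $B_n(s)=\log(2+ns^{\alpha+d/2})$.

The constants $c,C,n_0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,\alpha,\Lambda$ and the bounds defining $\mathcal F$.

**Theorem 2.1.** *For $n\ge n_0$, $q\in\{1,2\}$ and every $\Sigma\succeq0$ with $s\le\Lambda$,*
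$$
\mathcal R_{n,q}(\Sigma)\asymp r_n+\Big(\frac{s}{B_n(s)}\Big)^{(\alpha+1)/2}.
$$
*For $d=1$ the same statement holds with $\log n$ in place of $B_n(s)$.*

Theorems 2.1 and 3.1 of [1] are the cases $\alpha=2$, $d=1,2$. Its Theorem 4.1 is the case of integer $\alpha$ and $d\ge3$, and its Theorem 5.1 is the case $d\le2$. Noninteger $\alpha$ in dimension $d\ge3$ is not stated there and needs no extra argument here. Equating the two terms gives the transition variances of [1], which for $d=1$, $d=2$ and $d\ge3$ have the orders
$$
(\log n)\Big(\frac{\log\log n}{n}\Big)^{\frac1{\alpha+1}},\qquad
\Big(\frac{(\log n)^2}{n}\Big)^{\frac1{\alpha+1}}\log\log n,\qquad
n^{-\frac2{2\alpha+d}}.
$$

### 2.2 The critical frequency

Define $T>0$ by
$$
T^{2\alpha+d}e^{sT^2}=n. \tag{1}
$$
Then $T\le n$, and $T\to\infty$ uniformly over $s\le\Lambda$. Let $L_n$ be $\log\log n$, $(\log n)^2$ or $1$ according as $d=1$, $d=2$ or $d\ge3$.

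**Lemma 2.2.** *For large $n$, the square of the rate in Theorem 2.1 is comparable to $T^{-2\alpha-2}+L_n/n$. For $d=1$ this holds for both forms of the rate.*

*Proof.* Put $p=\alpha+d/2$ and $t=sT^2$, so that $ns^p=t^pe^t$. We always have $T^{-2}\ge n^{-1/p}$. If $t\le1$, then $T^{-2}\asymp n^{-1/p}$ and $s/B_n(s)\lesssim T^{-2}$. If $t>1$, then $B_n(s)\asymp t$, so $s/B_n(s)\asymp T^{-2}$. In both cases
$$
T^{-2\alpha-2}\asymp n^{-(\alpha+1)/p}+(s/B_n(s))^{\alpha+1}.
$$
For $d\ge3$ the first term is $r_n^2\ge1/n$. For $d\le2$ it is at most $1/n$, and $r_n^2=L_n/n$.

Let $d=1$. If $s^{\alpha+1}\le1/n$, both versions of the noise term are $O(n^{-1/2})$. Otherwise $n^{1/(2\alpha+2)}\le ns^p\le n\Lambda^p$, and $B_n(s)\asymp\log n$. □

Since $\mathcal R_{n,1}\le\mathcal R_{n,2}$, it remains to prove
$$
\mathcal R_{n,2}(\Sigma)^2\ \lesssim\ T^{-2\alpha-2}+L_n/n\ \lesssim\ \mathcal R_{n,1}(\Sigma)^2. \tag{2}
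$$

## 3 The upper bound from local characteristic functions

We bound the variance and the high-frequency energy of the windowed Fourier coefficients, and show that these coefficients control $W_2$. The estimator is a weighted least-squares fit to them.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, let $m_f$ be the mean of $f$, and put $\mathcal F_0=\{f\in\mathcal F:|m_f|\le1\}$. The unknown location is handled at the end of Section 3.4.

### 3.1 Consequences of curvature

**Lemma 3.1.** *Every $f\in\mathcal F$ satisfies $\int|x-m_f|^2f\le d/m$. There are a constant $b\ge1$ and a ball $B$ such that every $f\in\mathcal F_0$ satisfies*
$$
e^{-M|x|^2}\lesssim f(x)\lesssim e^{-m|x|^2/4},\qquad
f(x+u)\le f(x)e^{-\nabla V(x)\cdot u},\qquad |\nabla V(x)|\le b\langle x\rangle, \tag{3}
$$
*and, for every locally Lipschitz $\varphi$ with $\int_B\varphi\,dz=0$,*
$$
\int\langle z\rangle^2\varphi^2f\lesssim\int|\nabla\varphi|^2f. \tag{4}
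$$

*Proof.* Let $x_0$ be the mode. Integration by parts gives
$$
d=\int(x-x_0)\cdot\nabla V\,f\ge m\int|x-x_0|^2f.
$$
This bounds the variance and shows that $|x_0|\lesssim1$ on $\mathcal F_0$. The Hessian bounds, convexity and $\int f=1$ now give (3). They also give $z\cdot\nabla V(z)\ge m|z|^2/2-C$.

Suppose first that $\varphi$ is bounded and $\int|\nabla\varphi|^2f<\infty$. The divergence of $z\varphi^2f$ integrates to zero, so
$$
\int(z\cdot\nabla V-d)\varphi^2f=2\int\varphi\,z\cdot\nabla\varphi\,f\le\frac m4\int|z|^2\varphi^2f+\frac4m\int|\nabla\varphi|^2f.
$$
Thus, for a sufficiently large fixed ball $B$,
$$
\int\langle z\rangle^2\varphi^2f\lesssim\int|\nabla\varphi|^2f+\int_B\varphi^2f.
$$
Truncation extends this inequality to unbounded $\varphi$. Since $f\asymp1$ on $B$, the Poincaré inequality on $B$ absorbs the last term when $\int_B\varphi\,dz=0$. □

### 3.2 A window that can be deconvolved

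Let $\nu$ be the probability density on $\mathbb R^d$ proportional to $\exp(-\sum_j\eta_j^4)$, and put
$$
G(u)=\int e^{i\eta\cdot u}\nu(\eta)\,d\eta.
$$
This function is real and smooth, with $|G|\le G(0)=1$. Define the *local characteristic function* of $f$ by
$$
Sf(x,\xi)=\int e^{i\xi\cdot u}\,G(\langle x\rangle u)f(x+u)\,du.
$$
Its deconvolution kernel is
$$
\psi_{x,\xi}(y)=\int\exp\!\big(i\zeta\cdot(y-x)+\tfrac12\zeta^{\mathsf T}\Sigma\zeta\big)\,\nu(\eta)\,d\eta,
\qquad \zeta=\xi+\langle x\rangle\eta.
$$
The integral converges absolutely for every $\Sigma$. Since $\mathbb Ee^{i\zeta\cdot Z_1}=e^{-\zeta^{\mathsf T}\Sigma\zeta/2}$, Fubini's theorem gives
$$
\mathbb E\,\psi_{x,\xi}(Y_1)=Sf(x,\xi). \tag{5}
$$

**Lemma 3.2 (Variance and frequency tail).** *For $f\in\mathcal F_0$, all $x,\xi\in\mathbb R^d$ and all $t>0$,*
$$
\mathbb E|\psi_{x,\xi}(Y_1)|^2\lesssim\langle x\rangle^{-d}f(x)\,e^{Cs(|\xi|^2+\langle x\rangle^4)}, \tag{6}
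$$
$$
\int_{\langle\xi\rangle>t}|Sf(x,\xi)|^2\,d\xi\lesssim t^{-2\alpha}e^{C\langle x\rangle}f(x)^2. \tag{7}
$$

*Proof.* The function $\nu$ is entire, and $|\nu(\eta+iv)|\lesssim e^{-|\eta|^4/(2d)}$ for real $\eta,v$ with $|v|\le2b$. By Cauchy's theorem we may replace $\eta$ by $\eta+iv$ in the integral for $\psi_{x,\xi}(y)$. Take $v$ of length $2b$ in the direction of $y-x$. Then $|e^{i\zeta\cdot(y-x)}|=e^{-2b\langle x\rangle|y-x|}$, and
$$
\tfrac12\operatorname{Re}\zeta^{\mathsf T}\Sigma\zeta\le s|\xi|^2+s\langle x\rangle^2|\eta|^2\le s|\xi|^2+ds^2\langle x\rangle^4+\frac{|\eta|^4}{4d}.
$$
The same shift applies to the derivatives of $G$. Hence
$$
|\psi_{x,\xi}(y)|\lesssim e^{s|\xi|^2+ds^2\langle x\rangle^4-2b\langle x\rangle|y-x|},\qquad
|D^jG(u)|\lesssim e^{-2b|u|}\quad(j\le k+1). \tag{8}
$$
By (3), the density of $Y_1$ at $y$ is
$$
\mathbb Ef(y-Z_1)\le f(x)e^{-\nabla V(x)\cdot(y-x)}\,\mathbb Ee^{\nabla V(x)\cdot Z_1}\le f(x)e^{b\langle x\rangle|y-x|+sb^2\langle x\rangle^2/2}.
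$$
Multiply by $|\psi_{x,\xi}(y)|^2$, integrate in $y$ and use $s^2\le\Lambda s$. This proves (6).

For (7), let $\|\cdot\|_{\alpha,z}$ be the $C^\alpha$ norm on the closed unit ball about $z$. For $j\le k$, the derivative $D^jf$ is $f$ times a polynomial of degree at most $j$ in $\nabla V,\dots,D^jV$. Only $\nabla V$ is unbounded among these, so
$$
\|f\|_{\alpha,z}\lesssim\langle z\rangle^{k+1}\sup_{|z'-z|\le1}f(z').
$$
Put $F(u)=G(\langle x\rangle u)f(x+u)$. The product rule, (3) and (8) give
$$
\|F\|_{\alpha,u}\lesssim A\,\langle u\rangle^{k+1}e^{-b|u|},\qquad A=e^{C\langle x\rangle}f(x).
$$
It follows that $\|F\|_2\lesssim A$ and $\|D^kF(\cdot+v)-D^kF\|_2\lesssim A|v|^\theta$ for all $v$. When $\theta=0$ or $|v|>1$, the second bound is just the triangle inequality.

By Plancherel, the first bound proves (7) for $t<2$, and the second gives
$$
\int|\xi|^{2k}\,|e^{iv\cdot\xi}-1|^2\,|Sf(x,\xi)|^2\,d\xi\lesssim A^2|v|^{2\theta}.
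$$
For $t\ge2$, average this over $v\sim\mathcal N(0,t^{-2}I)$. The mean of $|e^{iv\cdot\xi}-1|^2$ is $2(1-e^{-|\xi|^2/(2t^2)})$. Since $\langle\xi\rangle>t$ implies $|\xi|\ge t/2$, we obtain (7). □

### 3.3 From coefficients to transport

Give phase space the measure
$$
d\lambda=\frac{\langle x\rangle^d}{\langle x\rangle^2+|\xi|^2}\,dx\,d\xi.
$$

**Lemma 3.3.** *For $f,g\in\mathcal F_0$,*
$$
W_2(f,g)^2\lesssim\mathcal D^2:=\int\frac{|Sf-Sg|^2(x,\xi)}{f(x)+g(x)}\,d\lambda.
$$

*Proof.* Put $\mu=(f+g)/2$ and $W=W_2(\mu,f)$. By symmetry and the triangle inequality, it suffices to show $W\lesssim\mathcal D$.

Brenier's theorem [3] provides a convex function $\Phi$ whose gradient pushes $\mu$ to $f$, with $W^2=\int|\nabla\Phi(z)-z|^2\mu$. As $\mu>0$ everywhere, $\Phi$ is finite and locally Lipschitz. Let $\varphi=\Phi-|z|^2/2$, normalized by $\int_B\varphi\,dz=0$. Applying (4) to $f$ and to $g$ gives
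$$
\int\big(|\nabla\varphi|^2+\langle z\rangle^2\varphi^2\big)\mu\lesssim W^2. \tag{9}
$$
Convexity gives $\varphi(\nabla\Phi(z))-\varphi(z)\ge\frac12|\nabla\Phi(z)-z|^2$. Integrating against $\mu$, we find
$$
W^2\le2\int\varphi\,(f-\mu)=\int\varphi\,(f-g). \tag{10}
$$

Choose $0<\delta\le1$ so that $G\ge1/2$ on $\{|u|\le2\delta\}$. Let $\chi$ be a smooth probability density supported in $\{|u|\le\delta\}$, and set
$$
\varphi_x(z)=\varphi(z)\,\frac{\langle z\rangle^d\chi(\langle z\rangle(z-x))}{G(\langle x\rangle(z-x))},
$$
with value zero unless $|z-x|\le\delta/\langle z\rangle$. On that set $\langle z\rangle/2\le\langle x\rangle\le2\langle z\rangle$, so the denominator is at least $1/2$. Also $\mu(x)\asymp\mu(z)$ there, by (3). The product rule gives
$$
|\nabla\varphi_x|+\langle x\rangle|\varphi_x|\lesssim\langle z\rangle^d\big(|\nabla\varphi|+\langle z\rangle|\varphi|\big)\mathbf 1_{\{|z-x|\le\delta/\langle z\rangle\}}. \tag{11}
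$$
The numerator of the fraction has integral one in $x$. Therefore
$$
\int\varphi\,(f-g)=\iint\varphi_x(z)\,G(\langle x\rangle(z-x))\,(f-g)(z)\,dz\,dx.
$$
Apply Plancherel to the inner integral, and then Cauchy–Schwarz in $(x,\xi)$:
$$
\Big(\int\varphi\,(f-g)\Big)^2\lesssim\mathcal D^2\int\frac{\mu(x)}{\langle x\rangle^d}\int\big(|\nabla\varphi_x|^2+\langle x\rangle^2\varphi_x^2\big)\,dz\,dx.
$$
Insert (11) and integrate first in $x$, over a ball of volume $\asymp\langle z\rangle^{-d}$. By (9), the right side is $O(\mathcal D^2W^2)$. Now (10) gives $W\lesssim\mathcal D$. □

### 3.4 The estimator and its risk

Assume for now that $f\in\mathcal F_0$ and that $n'\ge n/2$ observations are available. Put $a=m/(16(\alpha+1))$ and $\tau=T/K$, where the constant $K\ge1$ is fixed below. Define
$$
\Omega=\{(x,\xi):\langle\xi\rangle\le\tau e^{-a|x|^2}\},\qquad
\widehat S(x,\xi)=\frac1{n'}\sum_{i=1}^{n'}\psi_{x,\xi}(Y_i),\qquad
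\mathcal E(g)=\int_\Omega\frac{|\widehat S-Sg|^2}{g(x)}\,d\lambda.
$$
The set $\Omega$ is compact. By (3), $\mathcal E$ is therefore continuous on $\mathcal F_0$ for locally uniform convergence. Enumerate a countable dense subset of $\mathcal F_0$, and let $\widehat g$ be its first member with $\mathcal E(\widehat g)<\inf\mathcal E+1/n$. This choice is measurable, and $\mathcal E(\widehat g)\le\mathcal E(f)+1/n$.

**Bias.** Outside $\Omega$ we have $\langle x\rangle^2+|\xi|^2>\tau^2e^{-2a|x|^2}$. Apply (7) with $t=\tau e^{-a|x|^2}$. For every $g\in\mathcal F_0$,
$$
\int_{\Omega^c}\frac{|Sg|^2}{g(x)}\,d\lambda\lesssim\tau^{-2\alpha-2}\int e^{m|x|^2/8+C\langle x\rangle}g(x)\,dx\lesssim\tau^{-2\alpha-2}.
$$
Now use Lemma 3.3 for $f$ and $\widehat g$. On $\Omega$ compare $Sf$ and $S\widehat g$ with $\widehat S$, and off $\Omega$ compare them with zero. In each resulting term, lower the denominator $f+\widehat g$ to the density occurring in that term. This gives
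$$
W_2(f,\widehat g)^2\lesssim\mathcal E(f)+1/n+\tau^{-2\alpha-2}. \tag{12}
$$

**Variance.** By (5) and (6),
$$
n\,\mathbb E\,\mathcal E(f)\lesssim\iint_\Omega\frac{e^{H}\,dx\,d\xi}{\langle x\rangle^2+|\xi|^2},\qquad H=Cs(|\xi|^2+\langle x\rangle^4).
$$
On $\Omega$ we have $|\xi|\le\tau$ and $\langle x\rangle^4\lesssim e^{2a|x|^2}\le\tau^2$. Thus $H\le C_1s\tau^2$, with $C_1$ independent of $K$. Fix $K$ so that $K^2\ge2C_1$, which makes $H\le sT^2/2$.

We also have $e^H\le1+He^H$, $H\lesssim s\langle x\rangle^2(\langle x\rangle^2+|\xi|^2)$ and $\iint_\Omega\langle x\rangle^2\,dx\,d\xi\lesssim T^d$. Consequently
$$
n\,\mathbb E\,\mathcal E(f)\lesssim\iint_\Omega\frac{dx\,d\xi}{\langle x\rangle^2+|\xi|^2}+sT^de^{sT^2/2}. \tag{13}
$$
By (1), the last term is at most $2T^{d-2}e^{sT^2}=2nT^{-2\alpha-2}$. To evaluate the integral, note that $|x|^2\lesssim\log n$ on $\Omega$, and integrate first in $\xi$.

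- If $d=1$, the inner integral is at most $\pi/\langle x\rangle$, and the total is $O(\log\log n)$.
- If $d=2$, the inner integral is $O(\log n)$, and the total is $O((\log n)^2)$.
- If $d\ge3$, the inner integral is $O((Te^{-a|x|^2})^{d-2})$, and the total is $O(T^{d-2})=O(nT^{-2\alpha-2})$.

Together with (12), these bounds give $\mathbb EW_2(f,\widehat g)^2\lesssim T^{-2\alpha-2}+L_n/n$.

**Location.** For general $f\in\mathcal F$, let $\widehat m$ be the mean of the first $\lfloor n/2\rfloor$ observations. Compute $\widehat g$ from the remaining observations after subtracting $\widehat m$, and output $\widehat g(\cdot-\widehat m)$.

On $\{|\widehat m-m_f|\le1\}$, the preceding bound applies conditionally on $\widehat m$. On the complement, the variance bound of Lemma 3.1 shows that the squared loss is $O(|\widehat m-m_f|^2)$. This has expectation $O(1/n)$. The first inequality in (2) follows.

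## 4 Minimax lower bounds

We perturb a Gaussian in two ways. One family gives $L_n/n$ for $d\le2$. The other gives $T^{-2\alpha-2}$ in every dimension and at every noise level.

### 4.1 Reduction to a hypercube

Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$, with $\sigma^{-2}=(m+M)/2$. In this section $X\sim\gamma$ and $Y=X+Z$, with $Z\sim\mathcal N(0,\Sigma)$ independent of $X$.

For small $u$ we have $\|\log(1+u)\|_{C^\alpha}\lesssim\|u\|_{C^\alpha}$. Hence there is $\kappa_0>0$ such that $\|u\|_{C^\alpha}\le\kappa_0$ and $\int u\gamma=0$ imply $|u|\le1/2$ and $\gamma(1+u)\in\mathcal F$. We use the following form of Assouad's lemma [4].

**Lemma 4.1.** *Let $(u_i)$ be a finite family with $\int u_i\gamma=0$ and $\|\sum_i\omega_iu_i\|_{C^\alpha}\le\kappa_0$ for all choices $\omega_i\in\{0,1\}$. Put $f_\omega=\gamma(1+\sum_i\omega_iu_i)$. Suppose that, for some $p\in\{1,2\}$ and weights $w_i\ge0$,*
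$$
\mathbb E\big[\mathbb E[u_i(X)\mid Y]^2\big]\le\frac1{4n},\qquad
W_2(f_\omega,f_{\omega'})^p\ge\sum_{i:\,\omega_i\ne\omega_i'}w_i \tag{14}
$$
*for all $i,\omega,\omega'$. Then $\mathcal R_{n,1}(\Sigma)\ge\frac18(\sum_iw_i)^{1/p}$.*

*Proof.* Relative to the law of $Y$, an observation from $f_\omega$ has density $1+\sum_i\omega_i\mathbb E[u_i(X)\mid Y]\ge1/2$. Neighboring vertices thus have one-sample chi-square divergence at most $1/(2n)$. Their sample laws have chi-square divergence at most $e^{1/2}-1<1$, and total variation distance at most $1/2$.

Take $\omega$ uniformly distributed, and round a given estimate to a nearest $f_{\widehat\omega}$. Each coordinate of $\widehat\omega$ is wrong with probability at least $1/4$. Let $U$ be the total weight of the wrong coordinates, and let $w=\sum_iw_i$. The loss is at least $\frac12U^{1/p}\ge\frac12Uw^{1/p-1}$, and $\mathbb EU\ge w/4$. □

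### 4.2 The logarithms in dimensions one and two

Let $d\le2$, and let $J$ be the largest integer with $d\,4^{J+1}\le\frac12\sigma^2\log n$. For $0\le j\le J$, divide $[2^j,2^{j+1})^d$ into $4^{jd}$ cubes $Q$ of side $\ell_Q=2^{-j}$. Write $\gamma_Q$ for the value of $\gamma$ at the center of $Q$. Since $|x|\lesssim1/\ell_Q$ on $Q$, we have there
$$
\gamma\asymp\gamma_Q\gtrsim n^{-1/4},\qquad |D^r(1/\gamma)|\lesssim\ell_Q^{-r}/\gamma_Q\quad(r\le k+1).
$$

Put $P=\lfloor n^{1/(4(d+k+1))}\rfloor$. For $l\in\{1,\dots,P\}^d$, consider
$$
\cos\big(2\pi(2k+3)\,l\cdot x\big)\prod_{j=1}^d\sin^{2k+2}(\pi x_j),\qquad x\in[0,1]^d.
$$
Extended by zero, this function is $C^{k+1}$. On the unit cube it is a trigonometric polynomial with spectrum within sup-distance $k+1$ of $\pm(2k+3)l$. These spectra are disjoint and omit zero. So the functions have zero integrals, are orthogonal, and have orthogonal gradients. They also share one $L^2$ norm.

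For $i=(Q,l)$, let $e_i$ be the copy of this function on $Q$ with $\|e_i\|_2=1$. Put $t_i=\ell_Q/|l|\le1$, so that $\|\nabla e_i\|_2\lesssim1/t_i$. Set
$$
u_i=\kappa\sqrt{\gamma_Q/n}\;e_i/\gamma.
$$
Then $\int u_i\gamma=0$ and $\mathbb Eu_i(X)^2\lesssim\kappa^2/n$. Jensen's inequality gives the first condition in (14) for a small fixed $\kappa>0$.

For coefficients $|c_i|\le1$, consider the sums $\sum_ic_iu_i$ and $\sum_ic_i(n\gamma_Q)^{-1/2}e_i$. At most $P^d$ terms are nonzero at any point. Hence all derivatives of both sums, of orders $0$ through $k+1$, are bounded by
$$
Cn^{-3/8}P^{d+k+1}(\log n)^C=o(1). \tag{15}
$$
In particular, the smoothness condition of Lemma 4.1 holds for large $n$.

Given two vertices, put $c_i=\omega_i-\omega_i'$, $W=W_2(f_\omega,f_{\omega'})$ and
$$
\varphi=\sum_ic_it_i^2(n\gamma_Q)^{-1/2}e_i,\qquad \Theta=\frac1n\sum_ic_i^2t_i^2.
$$
Orthogonality gives $\int\varphi\,(f_\omega-f_{\omega'})=\kappa\Theta$ and $\int|\nabla\varphi|^2f_{\omega'}\lesssim\Theta$. By (15), $\|D^2\varphi\|_\infty\lesssim1$. Taylor's formula along an optimal coupling and Cauchy–Schwarz now yield
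$$
\kappa\Theta\lesssim\sqrt\Theta\,W+W^2.
$$
Thus $W^2\gtrsim\Theta$, and (14) holds with $p=2$ and $w_i\asymp t_i^2/n$. The total weight is
$$
\sum_iw_i\asymp\frac1n\sum_{j=0}^J4^{j(d-1)}\sum_{l\in\{1,\dots,P\}^d}|l|^{-2}\asymp
\begin{cases}J/n,&d=1,\\ 4^J(\log P)/n,&d=2.\end{cases}
$$
Since $4^J\asymp\log n$, Lemma 4.1 gives $\mathcal R_{n,1}(\Sigma)^2\gtrsim L_n/n$.

### 4.3 The critical frequency by finite differences

Now let $d$ be arbitrary. Choose orthonormal coordinates in which $\Sigma$ is diagonal with first entry $s$. Given $Y$, the coordinates of $X$ are independent Gaussians, and the first has variance $v=\sigma^2s/(\sigma^2+s)$. Put
$$
h=\big\lceil(1+\Lambda/\sigma^2)^{1/2}\,T\big\rceil^{-1},\qquad N=\lfloor v/h^2\rfloor.
$$
Then $h\asymp1/T$ and $N\ge sT^2-1$.

For $U\in C_c^\infty(\mathbb R^d)$ we claim that
$$
\mathbb E\big[\mathbb E[(h\partial_1)^NU(X)\mid Y]^2\big]\le\mathbb EU(X)^2\lesssim\|U\|_2^2. \tag{16}
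$$
For $N=0$ this is Jensen's inequality. Otherwise, let $X^*$ be the first coordinate of $X$, standardized conditionally on $Y$. Gaussian integration by parts gives
$$
\mathbb E[\partial_1^NU(X)\mid Y]=v^{-N/2}\,\mathbb E[U(X)\operatorname{He}_N(X^*)\mid Y],
$$
where the Hermite polynomial $\operatorname{He}_N(X^*)$ has conditional second moment $N!$. Cauchy–Schwarz and $N!\le N^N\le(v/h^2)^N$ prove (16).

Tile $\mathbb R^d$ by the cells $h(z+[0,1)^d)$, $z\in\mathbb Z^d$. Group them into *blocks* $Q$, each a row of $2N+1$ cells in the first coordinate direction, with $-N\le z_1-(2N+1)j\le N$ for some $j\in\mathbb Z$. Keep the blocks that meet $[0,1)^d$. Let $Q^+$ be the union of the last $N+1$ cells of $Q$. The sets $Q^+$ cover at least half of $[0,1)^d$, because one of them begins at $z_1=0$ in each row.

Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$, and define
$$
\beta_Q(x)=\sum_{\text{cells }z\text{ of }Q}(-1)^{z_1}\beta(x/h-z),\qquad
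\Delta F(x)=\frac{F(x)-F(x_1-h,x_2,\dots,x_d)}2,
$$
$$
\Psi_Q=\Delta^N\beta_Q,\qquad u_Q=\kappa h^\alpha\Big(\Psi_Q-\int\Psi_Q\gamma\Big).
$$
We check the hypotheses of Lemma 4.1.

**Smoothness.** The operator $\Delta$ commutes with derivatives and does not increase sup norms. The bumps in the $\beta_Q$ have disjoint supports. For $|c_Q|\le1$ we therefore have
$$
\Big\|D^j\sum_Qc_Q\Psi_Q\Big\|_\infty\lesssim h^{-j}\qquad(j\le k+1), \tag{17}
$$
uniformly in $N$. Interpolating between $j=k$ and $j=k+1$ gives $\|\sum_Q\omega_Qu_Q\|_{C^\alpha}\lesssim\kappa$.

**Information.** We have $\Delta=\frac h2\partial_1\mathcal A$, where $\mathcal A$ averages over shifts of length between $0$ and $h$ in the first coordinate. Since $\mathcal A$ is an $L^2$ contraction, (16) with $U=\mathcal A^N\beta_Q$ gives
$$
\mathbb E\big[\mathbb E[\Psi_Q(X)\mid Y]^2\big]\lesssim4^{-N}\|\beta_Q\|_2^2\lesssim4^{-N}(2N+1)h^d\lesssim e^{-sT^2}h^d.
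$$
Centering can only reduce the left side. By (1),
$$
\mathbb E\big[\mathbb E[u_Q(X)\mid Y]^2\big]\lesssim\kappa^2h^{2\alpha+d}e^{-sT^2}\asymp\kappa^2/n.
$$
A small fixed $\kappa>0$ thus meets both the smoothness condition and the first condition in (14).

**Separation.** If $x\in Q^+$, its first $N$ backward shifts by $h$ stay in $Q$, and each shift changes the sign of $\beta_Q$. Hence, on $Q^+$, we have $\Psi_Q=\beta_Q$ and $\Psi_{Q'}=0$ for $Q'\ne Q$.

Put $\Psi=\sum_Q(\omega_Q-\omega_Q')\Psi_Q$. If $\omega_Q\ne\omega'_Q$, then $\Psi=\pm\beta(\cdot/h-z)$ on each cell of $Q^+$. As $\beta$ is nonconstant and $\gamma\gtrsim1$ on the unit cube, each such cell in $[0,1)^d$ contributes at least $ch^d$ to $\operatorname{Var}_\gamma\Psi$. By (17), $\Psi$ is $C/h$-Lipschitz, so
$$
W_2(f_\omega,f_{\omega'})\gtrsim h\int\Psi\,(f_\omega-f_{\omega'})=\kappa h^{\alpha+1}\operatorname{Var}_\gamma\Psi\gtrsim h^{\alpha+1}\sum_{Q:\,\omega_Q\ne\omega_Q'}\big|Q^+\cap[0,1)^d\big|.
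$$
This is (14) with $p=1$ and total weight $\gtrsim h^{\alpha+1}$. Lemma 4.1 gives $\mathcal R_{n,1}(\Sigma)\gtrsim T^{-\alpha-1}$.

For $d\ge3$, equation (1) gives $L_n/n=1/n\le T^{-2\alpha-2}$. For $d\le2$, Section 4.2 supplies the term $L_n/n$. This proves the second inequality in (2), and with it Theorem 2.1. □

## 5 Relation to deconvolution and matching

The rates are Schubr's, and several devices above come from [1]. These are the fit weighted by the candidate density, the denominator $f+g$, and centering by the sample mean. The tail cells of side $1/|x|$, the Taylor test for $W_2$ and the rounding argument in Lemma 4.1 are also used there. So is a resolution that coarsens in the tails, which Ledoux and Zhu [5] had used for Gaussian matching.

Inequality (10) is a form of Peyre's bound $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ [6, Theorem 1]. The proof of (4) is the Lyapunov argument of Bakry, Barthe, Cattiaux and Guillin [7]. Dividing by the characteristic function of the noise is the principle of deconvolution kernels [8]. Windowed Fourier transforms [9] and windows that decay faster than a Gaussian in frequency [10] are classical. Wager [11] uses Hermite polynomials to study deconvolution near a Gaussian.

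The two logarithmic factors are known for the empirical measure of a Gaussian sample; see [12] for the line and [5, 13] for the plane. The exponent for $d\ge3$ is that of Niles-Weed and Berthet [14] on a cube with a density floor. None of these rate results is used in the proof.

The simplification has two main sources. First, Lemmas 3.2 and 3.3 replace the distribution-function, heat-flux and divergence-field estimators of [1]. Since (6) holds at every point and for every bounded covariance, no kernel is truncated, no noise is added, and small and large noise need not be separated. Second, the finite differences of Section 4.3 replace the Gaussian packets, the two-point test for larger noise, and the separate direct bound for $d\ge3$. Section 4.2 also treats the line and the plane together, without wavelets.
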